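# THE ORDER OF THE STAGES IN THE AUGMENTED LSQR METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented LSQR method of Baglama, Reichel, and Richmond carries out short restarted cycles, during which it computes $k$ approximate singular vectors, and then one long cycle. With exact singular vectors, the residual error would be bounded by a product of Chebyshev factors, one for each cycle, regardless of the order of the cycles. This paper asks whether the same is true for the vectors that the method computes. In exact arithmetic, the answer depends on the order. When the cycle lengths do not decrease, the product bound holds for every right-hand side up to a single factor. For fixed $k$ and fixed smallest, $(k+1)$st smallest, and largest singular values (the last two distinct), this factor is polynomial in the number of steps. No accuracy of the vectors and no minimal cycle length is required. When the long cycle comes first, the bound can fail by a factor that is exponential in the number of steps, for every $k$ and every length of the short cycles.

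**Key words.** LSQR, augmentation, deflated restarting, harmonic Ritz value, Jacobi matrix, Herglotz function

**AMS subject classifications.** 65F10, 65F20, 47B36

## 1. Introduction.

This paper is concerned with the iterative solution of the least-squares problem

$$\min_{x\in\mathbb R^n}\|Ax-b\|,\tag{1.1}$$

where $A\in\mathbb R^{\ell\times n}$ has the singular values $0<\sigma_1\le\dots\le\sigma_n$ and $\|\cdot\|$ is the Euclidean norm. We write $r^+$ for the residual of the solution and $r_0=b-Ax_0$ for that of an initial approximation.

Small singular values slow down the LSQR method [14]. Baglama, Reichel, and Richmond [4], building on work of Morgan [11, 12, 13], therefore augment its Krylov subspaces by $k$ approximate singular vectors. The first stage of their method consists of short cycles, after each of which the vectors are updated. The second stage is one long cycle.

The method is motivated by an ideal case. Suppose that $\sigma_{k+1}<\sigma_n$ and that the exact singular vectors for $\sigma_1,\dots,\sigma_k$ are used. The proof of [4, Theorem 2.1] shows that a cycle with $s$ new Krylov vectors then multiplies $\|r-r^+\|$ by at most

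$$\rho_s=1\Big/T_s\!\left(\frac{\sigma_n^2+\sigma_{k+1}^2}{\sigma_n^2-\sigma_{k+1}^2}\right),$$

where $T_s$ is the Chebyshev polynomial. After cycles of lengths $s_1,\dots,s_c$, taken in any order, the residual $r_c$ satisfies

$$\|r_c-r^+\|\le\rho_{s_1}\cdots\rho_{s_c}\|r_0-r^+\|.\tag{1.2}$$

The actual method starts with no knowledge of the singular vectors. We ask whether it nevertheless obeys (1.2) up to a one-time cost, and whether it matters that the short cycles come first.

Earlier analyses do not decide this. The bounds in [4, Theorem 2.2] and [9, 11, 15] depend on the quality of a given augmenting space. Sorensen [16] and Aishima [1] prove that restarted Ritz pairs converge, which does not limit the time they take to do so. Cluster robust bounds for block eigensolvers [10, 18] involve the angle to the invariant subspace or the location of the initial Ritz values. For unrestarted iterations, the delay caused by outlying eigenvalues is well understood [3, 17], but applying those results to a restarted method charges the delay again in every cycle. The theory of restarted conjugate gradients in [2, 5, 8] concerns the case $k=0$.

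We show that the order matters. If the cycle lengths do not decrease, then (1.2) holds for all $b$ up to a factor that depends only on $k,\sigma_1,\sigma_{k+1},\sigma_n$ and, polynomially, on the number of steps. The last cycle may have any length, so the method of [4] is covered with any switching rule. If the two stages are interchanged, then (1.2) can fail by an exponential factor.

The positive result cannot be proved one cycle at a time, because the method may retain the wrong singular vectors for many cycles and converge slowly meanwhile. Such a period has to be paid for by unusually fast convergence earlier. The rate of exchange between the two depends on the cycle length, and this is how the order enters.

Section 2 describes the method in terms of orthogonal polynomials, and section 3 determines the rate of exchange. The convergence bound is shown in section 4 and the sharpness of its rate in section 5. Section 6 treats the reversed order, and section 7 contains concluding remarks.

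All results assume exact arithmetic. Our constants are not optimized. They identify worst-case rates and are not meant to predict iteration counts.

## 2. The augmented method and orthogonal polynomials.

Fix $k\ge1$ and cycle lengths $s_i\ge1$, and put $m_i=k+s_i$. Cycle $i$ determines the minimizer $x_i$ of $\|Ax-b\|$ over $x_{i-1}+\mathcal S_i$, with residual $r_i$. Here $\mathcal S_1=\mathcal K_{m_1}(A^TA,A^Tr_0)$ and

$$\mathcal S_{i+1}=\operatorname{span}\{\hat p_1,\dots,\hat p_k\}+\mathcal K_{s_{i+1}}(A^TA,A^Tr_i),\tag{2.1}$$

where the $\hat p_l$ are the Ritz vectors of $A^TA$ from $\mathcal S_i$ for the $k$ smallest Ritz values. They are the right vectors [4, (3.16)] associated with the harmonic Ritz vectors of $AA^T$. By [4, (3.13) and Theorem 5.1], Algorithm 5.2 of [4] is the case $s_1=\dots=s_{c-1}$ with $s_c$ arbitrary. The method stops if it reaches the solution.

Scale $A$ so that $\sigma_n=1$, and let $\lambda_1=\sigma_1^2$ and $\lambda=\sigma_{k+1}^2<1$. With a starting residual $r$ we associate the spectral measure $\nu$ of $A^Tr$ with respect to $A^TA$. Let $J$ be its Jacobi matrix, with rows numbered from $0$. Deleting row and column $j$ leaves a leading block $L_j$ of order $j$ and a trailing block $R_j$. The polynomials $P_j(z)=\det(L_j-z)$ are orthogonal with respect to $\nu$. Define $h_j=\int P_j^2\,d\nu$ and

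$$G_j(z)=[(J-z)^{-1}]_{jj}=\frac1{h_j}\int\frac{P_j(y)^2\,d\nu(y)}{y-z}=\frac{\det(L_j-z)\det(R_j-z)}{\det(J-z)},\qquad e_j(z)=\frac{h_jG_j(z)}{P_j(z)^2}.\tag{2.2}$$

The residual polynomial of $j$ LSQR steps is $P_j/P_j(0)$. It minimizes $\int p(y)^2\,d\nu/y$ among polynomials of degree at most $j$ with $p(0)=1$. The minimum $e_j(0)$ is the squared distance of the residual from $r^+$.

By interlacing, every principal submatrix of $J$ has its eigenvalues in $[\lambda_1,1]$, and at most $k$ of them are smaller than $\lambda$. We call the $m-k$ largest eigenvalues of $L_m$ the *shifts*. They are at least $\lambda$. Let $q$ be the polynomial with the shifts as zeros and $q(0)=1$. The first assertion of the next lemma is the known polynomial form of implicit restarting [12, 16].

LEMMA 2.1. *Suppose that a cycle consists of $m$ LSQR steps for a measure $\nu$ with more than $m$ atoms. Then the next cycle, of length $s$, consists of $k+s$ LSQR steps for $\tilde\nu=q^2\nu$. Mark quantities that belong to $\tilde\nu$ by a tilde. The eigenvalues of $\tilde L_k$ are the $k$ smallest eigenvalues of $L_m$, and*

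$$\tilde e_k(z)=q(z)^2e_m(z).\tag{2.3}$$

*The two matrices in each of the pairs $(J,\tilde J)$, $(L_m,\tilde L_k)$, $(R_m,\tilde R_k)$ have the same eigenvalues below $\lambda$.*

*Proof.* Write $H=A^TA$, $g=A^Tr$, and $P_m=\pi q$. The retained Ritz vectors span $q(H)\mathcal K_k(H,g)$, and $A^T$ maps the new residual to a multiple of $\pi(H)q(H)g$. Hence (2.1) equals $\mathcal K_{k+s}(H,q(H)g)$. The point with residual $q(AA^T)r$ differs from the new iterate by an element of this space. This proves the first assertion.

The polynomial $\pi$ is $\tilde\nu$-orthogonal to all polynomials of degree less than $k$. It is therefore a multiple of $\tilde P_k$, and (2.3) follows. Since $q$ has no zeros below $\lambda$, the last assertion holds for the first two pairs. For the third pair, substitute the determinant formula (2.2) into (2.3) and compare zeros. □

Thus cycle $i$ leads from index $k$ to index $m_i$ for a measure $\nu_{i-1}$, and $\nu_i=q_i^2\nu_{i-1}$. Define

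$$\Delta_i(z)=\frac{e_k(\nu_{i-1};z)}{e_{m_i}(\nu_{i-1};z)},\qquad \varepsilon_0=\frac{e_k(\nu_0;0)}{\|r_0-r^+\|^2}\le1 .$$

Then

$$\|r_c-r^+\|^2=\varepsilon_0\|r_0-r^+\|^2\Big/\prod_{i=1}^c\Delta_i(0).\tag{2.4}$$

## 3. Comparison with a shifted problem.

Fix a measure $\nu$. A *segment* of length $s$ is a pair of row indices $j$ and $j'=j+s$ of $J$. We put $\Delta=e_j/e_{j'}$ and compare the error reduction $\Delta(0)\ge1$ with its analogue $\Delta(t)$ for the shifted matrix $A^TA-t$, where $0<t<1$.

Let $X$ be the block of $J$ strictly between rows $j$ and $j'$. Let $M(z)$ be the $2\times2$ Schur complement of $(L_j\oplus X\oplus R_{j'})-z$ in $J-z$. It has the form

$$M(z)=M_0-zI-\sum_y\frac{Z_y}{y-z},\tag{3.1}$$

with real poles $y$, a real symmetric $M_0$, and positive semidefinite $Z_y$. Its entries satisfy

$$M_{11}=\frac{\det(L_{j'}-z)}{\det(L_j-z)\det(X-z)},\quad M_{22}=\frac{\det(R_j-z)}{\det(R_{j'}-z)\det(X-z)},\quad M_{12}^2=\frac{h_{j'}/h_j}{\det(X-z)^2}.\tag{3.2}$$

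By (2.2),

$$\Delta(z)=\frac{h_j}{h_{j'}}\,\frac{\det(L_{j'}-z)\det(R_j-z)}{\det(L_j-z)\det(R_{j'}-z)}=\frac{M_{11}M_{22}}{M_{12}^2}.\tag{3.3}$$

Denote the eigenvalues of $L_j,L_{j'},R_j,R_{j'}$ by $\theta_l,\theta_l',\mu_l,\mu_l'$, in increasing order and padded with $+\infty$. Interlacing gives $\theta_l'\le\theta_l$ and $\mu_l\le\mu_l'$. We call the segment *quiet* if $t$ is none of these numbers, $L_j$ and $L_{j'}$ have equally many eigenvalues below $t$, and the same holds for $R_j$ and $R_{j'}$. Put

$$\gamma=\frac{1+t}{1-t},\qquad a_s=\frac{\tanh(s\operatorname{arccosh}\gamma)}{2s\sqrt t}.$$

The numbers $a_s$ decrease with $s$, and $0<a_s\le a_1=1/(1+t)<1$.

LEMMA 3.1. *For a quiet segment of length $s$, we have $\Delta(t)>0$ and*

$$\Lambda\,\Delta(0)\ge T_s(\gamma)^2\,\Delta(t)^{a_s},\qquad \Lambda=\prod_{\theta_l<t}\frac{t/\theta_l'-1}{t/\theta_l-1}\prod_{\mu_l<t}\frac{t/\mu_l-1}{t/\mu_l'-1}.\tag{3.4}$$

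Quotients like those in $\Lambda$ occur in [17]. The function $w$ in the proof is modeled on the comb maps of periodic Jacobi matrices [7] and on an argument of Deift and Simon [6].

*Proof.* We first remove the poles of $M$ below $t$. Since $L_j\oplus X$ is a principal submatrix of $L_{j'}$ and the segment is quiet, all eigenvalues of $X$ exceed $t$. The functions

$$u(z)=\prod_{\theta_l<t}\frac{\theta_l'-z}{\theta_l-z},\qquad v(z)=\prod_{\mu_l<t}\frac{\mu_l-z}{\mu_l'-z}$$

are positive and nonincreasing on $[t,\infty)$ and tend to $1$ at infinity. Obtain $\hat M$ from $M$ by multiplying $M_{11}$ by $u(t)/u(z)$ and $M_{22}$ by $v(t)/v(z)$. By (3.2), $\hat M$ has no poles in $(-\infty,t]$, and its diagonal entries are positive there. At a pole $y>t$, the diagonal entries of $Z_y$ are multiplied by factors that are at least $1$. Therefore $\hat M$ has the form (3.1), with $I$ replaced by $\operatorname{diag}(u(t),v(t))$. In particular, $\operatorname{Im}\hat M$ is negative definite in the upper half-plane $\mathbb C_+$.

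Let $\hat\Delta=\hat M_{11}\hat M_{22}/M_{12}^2$, so that

$$\hat\Delta(0)=\Lambda\Delta(0),\qquad\hat\Delta(t)=\Delta(t)>0 .$$

For $z>1$, the matrix $M(z)$ is negative definite, and hence $\hat\Delta(z)\ge\Delta(z)>1$. In $\mathbb C_+$, the function $\hat\Delta$ takes no value $\tau^2$ with $0\le\tau\le1$. Otherwise, multiplying the off-diagonal entries of $\hat M$ by $\tau$ would give a singular matrix with negative definite imaginary part.

We next write $\hat\Delta$ as $T_s(w)^2$. Define $F=\hat\Delta^{1/2}$ in $\mathbb C_+$ by

$$\log F=\tfrac12\log\hat M_{11}+\tfrac12\log\hat M_{22}+\sum_{y\in\operatorname{spec}X}\log(y-z)+\tfrac12\log\frac{h_j}{h_{j'}},$$

with principal logarithms. Then $-s\pi<\operatorname{Im}\log F<0$. This imaginary part tends to $0$ on $(-\infty,t]$, to $-s\pi$ on $(1,\infty)$, and to $-s\pi/2$ as $z\to i\infty$. The principal root $S=(1-1/\hat\Delta)^{1/2}$ is analytic in $\mathbb C_+$ and has positive real part. Put $\zeta=\log F+\log(1+S)$. Then

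$$\cosh\zeta=F,\qquad e^{2\zeta}=\frac{1+S}{1-S},\qquad\operatorname{Re}\zeta>0 .$$

If $\operatorname{Im}\zeta\in\pi\mathbb Z$, then $S$ is real and $\operatorname{Im}\zeta=\operatorname{Im}\log F$. Thus $\operatorname{Im}\zeta$ never equals $0$ or $-s\pi$. It tends to $-s\pi/2$ as $z\to i\infty$, so it lies in $(-s\pi,0)$ throughout $\mathbb C_+$. Consequently, $w=\cosh(\zeta/s)$ satisfies $T_s(w)=F$ and $\operatorname{Im}w<0$.

On $(1,\infty)$, the function $w$ has continuous boundary values smaller than $-1$. At a point of $(-\infty,t]$, every limit of $\zeta$ solves $\cosh\zeta=F>0$ with $|\operatorname{Im}\zeta|\le\pi/2$. There $w$ tends to the unique solution of $T_s(w)=F$ in $(\cos(\pi/2s),\infty)$. It follows that $1/(1+w)$ is a Herglotz function that vanishes at infinity and has real continuous boundary values outside $[t,1]$. Hence

$$\frac1{1+w(z)}=\int_{[t,1]}\frac{d\varrho(y)}{y-z}$$

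for a positive measure $\varrho$. For $y\in[t,1]$, the quotient $(1-z)/(y-z)$ is nondecreasing in $z<t$. We conclude that

$$1+w(0)\ge\frac{1+w(t)}{1-t}.\tag{3.5}$$

Finally, let $f(\tau)=\log T_s(e^\tau-1)$ for $e^\tau>1+\cos(\pi/2s)$, and let $\delta=-\log(1-t)$. If $z_1,\dots,z_s$ are the zeros of $T_s$, then

$$f'(\tau)=\sum_{p\ge0}e^{-p\tau}\sum_{l=1}^s(1+z_l)^p$$

is positive and log-convex. Therefore $f'(\tau+\delta)/f'(\tau)$ is nondecreasing. Its value at $\tau=\log2$ is $a_s$. Thus $f(\tau+\delta)-a_sf(\tau)$ is smallest at $\tau=\log2$, where it equals $\log T_s(\gamma)$. With $e^\tau=1+w(t)$, inequality (3.5) now yields $F(0)\ge T_s(\gamma)F(t)^{a_s}$. Squaring gives (3.4). □

## 4. Convergence when the short cycles come first.

The following theorem makes no assumption on the right-hand side or on the retained vectors.

THEOREM 4.1. *Let $k\ge1$ and $\sigma_{k+1}<\sigma_n$. Let $s_1\le\dots\le s_{c-1}$, and let $s_c$ be arbitrary. Put $N=k+s_1+\dots+s_c$ and $\vartheta=\min\{\sigma_1^2,\ \sigma_n^2-\sigma_{k+1}^2\}/\sigma_n^2$. Then, for all $b$ and $x_0$,*

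$$\|r_c-r^+\|\le\left(\frac{4kN^2}{\vartheta}\right)^{10k+5}\rho_{s_1}\cdots\rho_{s_c}\,\|r_0-r^+\|.\tag{4.1}$$

We may assume that $r_c\ne r^+$. The proof begins with the choice of $t$. A *position* is an index $j$ with $k\le j\le m_i$ in some cycle $i$. In view of Lemma 2.1, we identify the last position of a cycle with the first position of the next one. There are $N-k+1$ positions, and at each of them $L_j\oplus R_j$ has at most $k$ eigenvalues below $\lambda$. Together with the eigenvalues of $J$, these points divide $[\lambda-\vartheta/N,\lambda]$ into at most $2kN$ intervals. Let $t$ be the midpoint of a longest one. Then all eigenvalues of the matrices $J,L_j,R_j$ at all positions have distance at least

$$\eta=\frac{\vartheta}{4kN^2}$$

from $t$. We note that $\eta\le\lambda_1$, $\eta\le1/32$, and $4\gamma\le1/\eta$.

Both $t/\lambda$ and $(1-\lambda)/(1-t)$ are at least $1-1/N$. Factoring $T_s$ shows that $\rho_sT_s(\gamma)\ge(1-1/N)^{2s}$, whence

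$$\prod_{i=1}^c\rho_{s_i}T_{s_i}(\gamma)\ge e^{-2}\ge\eta .\tag{4.2}$$

Let $\chi(y)=\max\{t/y-1,\eta\}$, and assign to each position the number

$$\Omega=\prod_{l=1}^k\frac{\chi(\theta_l)}{\chi(\mu_l)} .$$

It is unchanged by restarts and does not decrease from one position to the next. Since $\eta\le\chi\le1/\eta$ on $[\lambda_1,\infty]$, it grows by a factor of at most $\eta^{-4k}$ in total. We write $\Omega$ and $\Omega'$ for its values at the two ends of a segment. For a quiet segment, $\Lambda=\Omega'/\Omega$.

LEMMA 4.2. *Every segment between two positions of a cycle satisfies* $\eta^2\le|\Delta(t)|\le(\Omega'/\Omega)\Delta(0)$.

*Proof.* Let $p$ be column $j$ of $J$ without its diagonal entry. Then $\|p\|\le\|J-\tfrac12I\|\le\tfrac12$, and

$$|1/G_j(t)|=\bigl|J_{jj}-t-p^T(L_j\oplus R_j-t)^{-1}p\bigr|\le1+\frac1{4\eta}\le\frac1{2\eta}.\tag{4.3}$$

From $G_j=M_{22}/\det M$ we obtain $1/\Delta=1-1/(M_{11}G_j)$. Moreover, $1/M_{11}$ is a diagonal entry of $(L_{j'}-z)^{-1}$. Hence $|1/\Delta(t)|\le1+1/(2\eta^2)\le\eta^{-2}$.

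By (3.3), $|\Delta(t)|/\Delta(0)$ is the product of the quotients $|1-t/y|/|1-t/y'|$ over the pairs $(y,y')=(\theta_l',\theta_l)$ and $(\mu_l,\mu_l')$. In each pair, $y\le y'$, and the quotient is at most $\chi(y)/\chi(y')$. Indeed, if $y>t$, then the quotient is at most $1$. If $y<t$, then its numerator equals $\chi(y)$ and its denominator is at least $\chi(y')$. The product of these bounds is $\Omega'/\Omega$. □

Apart from the factor $\Lambda$, Lemma 3.1 allows a quiet cycle to be slow only if $\Delta(t)<1$. The next lemma shows that such cycles must be preceded by cycles with $|\Delta(t)|>1$, up to a fixed allowance.

LEMMA 4.3. *For $0\le d<c$, we have* $\prod_{i=1}^d|\Delta_i(t)|\ge\eta^{4k+5}\varepsilon_0$.

*Proof.* Let $\theta_1,\dots,\theta_{k_i}$ be the eigenvalues of $L_k(\nu_i)$ below $t$. The counts $k_i$ do not decrease. Put

$$f_i(y)=\prod_{l\le k_i}\frac{y-\theta_l}{t-\theta_l},\qquad W_i=\int f_i^2\,d\nu_i .$$

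Suppose that $k_i<k$. The $m_i$-point Gauss rule for $\nu_{i-1}$ is exact for $f_i^2q_i^2$ and for $f_{i-1}^2$. The first of these polynomials vanishes at all nodes except those strictly between $t$ and the smallest shift. At such a node $y$, we have $0<q_i(y)\le q_i(t)$. The quotient $(y-\theta)/(t-\theta)$ increases with $\theta<t$, and every factor of $f_i(y)$ is at most $1/\eta$. Therefore $0<f_i(y)\le\eta^{-(k_i-k_{i-1})}f_{i-1}(y)$, and

$$W_i\le\eta^{-2(k_i-k_{i-1})}q_i(t)^2W_{i-1}.$$

Also $W_0\le\eta^{-2k_0}\nu_0(\mathbb R)\le\eta^{-2k_0}\|r_0-r^+\|^2$.

Assume first that $k_d<k$, and let $Q=q_1\cdots q_d$. By (2.2),

$$|e_k(\nu_d;t)|\le\eta^{-1-2(k-k_d)}W_d\le\eta^{-2k-1}Q(t)^2\|r_0-r^+\|^2 .$$

For the measure $\nu_0$, inequality (4.3) and $|P_k(t)|\le1$ give $|e_k(t)|\ge\eta h_k$, while $e_k(0)\le\eta^{-2k-1}h_k$. Using (2.3), we obtain

$$\prod_{i=1}^d|\Delta_i(t)|=Q(t)^2\,\frac{|e_k(\nu_0;t)|}{|e_k(\nu_d;t)|}\ge\eta^{4k+3}\varepsilon_0 .$$

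It remains to include the cycles with $k_i=k$. At most one of them has $k_{i-1}<k$, and it contributes a factor of at least $\eta^2$ by Lemma 4.2. If $k_{i-1}=k$, then $J-t$ and $(L_k\oplus X\oplus R_{m_i})-t$ are both nonsingular with exactly $k$ negative eigenvalues. The Schur complement $M(t)$ is then positive definite, so $\Delta_i(t)>1$. □

*Proof of Theorem 4.1.* Call a step from one position to the next a *crossing* if it is not quiet. The number of eigenvalues below $t$ never decreases for $L_j$, never increases for $R_j$, and is at most $k$ for each. Hence there are at most $2k$ crossings in the whole computation.

Divide each cycle into its crossings and the maximal quiet segments between them. Put $\beta_i=a_{s_i}$ for $i<c$ and $\beta_c=0$. A piece of length $s$ of cycle $i$ satisfies

$$\frac{\Omega'}{\Omega}\Delta(0)\ge|\Delta(t)|^{\beta_i}\cdot\begin{cases}T_s(\gamma)^2&\text{if it is a whole quiet cycle and }i<c,\\ \eta^2\,T_s(\gamma)^2&\text{if it is any other quiet piece},\\ 1&\text{if it is a crossing}.\end{cases}\tag{4.4}$$

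The first case is Lemma 3.1. The second follows from Lemma 3.1, because $0\le a_s-\beta_i\le1$ and $\Delta(t)\ge\eta^2$. In the third case, the left-hand side is at least $\max\{1,|\Delta(t)|\}$ by Lemma 4.2.

The second case occurs at most $4k+1$ times. Since $T_{s+s'}(\gamma)\le2T_s(\gamma)T_{s'}(\gamma)$ and $T_1(\gamma)=\gamma$, each crossing reduces the product of the unsquared Chebyshev values by a factor of at most $4\gamma\le1/\eta$. Multiplying the inequalities (4.4) therefore gives

$$\eta^{-4k}\prod_i\Delta_i(0)\ge\eta^{8k+2}\,\eta^{4k}\prod_iT_{s_i}(\gamma)^2\prod_i|\Delta_i(t)|^{\beta_i}.$$

The assumption on the cycle lengths implies that $1>\beta_1\ge\dots\ge\beta_c=0$. This is the only place where it is used. By Lemma 4.3,

$$\prod_{i=1}^c|\Delta_i(t)|^{\beta_i}=\prod_{d=1}^{c-1}\Bigl(\prod_{i=1}^d|\Delta_i(t)|\Bigr)^{\beta_d-\beta_{d+1}}\ge\eta^{4k+5}\varepsilon_0 .$$

With (4.2), we arrive at $\prod_i\Delta_i(0)\ge\eta^{20k+9}\varepsilon_0\prod_i\rho_{s_i}^{-2}$. The theorem follows from (2.4). □

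The proof uses only the measures $\nu_i$. The theorem therefore holds for rank-deficient $A$ when the $\sigma_l$ denote the nonzero singular values. Taking $A=B^{1/2}$ shows that it also applies to GMRES with deflated restarting [13] for a symmetric positive definite matrix $B$, when the $k$ smallest harmonic Ritz values are retained.

## 5. Cycles of equal length.

For lower bounds we need to know that slow convergence persists. When $k=0$, this is the monotonicity property of Akaike [2] and Forsythe [8]; see also [5, section 2]. We adapt the Cauchy–Schwarz argument behind it. For a cycle with $m=k+s$, let $\Delta=e_k/e_m$ and $D=h_m/h_k$.

LEMMA 5.1. *Suppose that a cycle does not reach the solution. Then its shifts are at least $D$. Let $\xi$ be larger than all zeros of $P_k$ and not larger than any shift, and let the next cycle, marked by a tilde, have the same length. Then that cycle does not reach the solution either, and*

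$$\tilde\Delta(z)\le\left(\frac{\tilde P_k(\xi)P_k(z)}{P_k(\xi)\tilde P_k(z)}\right)^2\Delta(z)\quad(z\le0),\qquad \tilde D\ge\left(\frac{P_k(\xi)}{\tilde P_k(\xi)}\right)^2D.\tag{5.1}$$

*Proof.* Let $J[i,j]$ be the principal block of $J$ in rows $i,\dots,j$. The Desnanot–Jacobi identity gives

$$\det J[k,m-1]\,\det J[k+1,m]-D=\det J[k,m]\,\det J[k+1,m-1]>0 .$$

All these blocks have their eigenvalues in $(0,1]$, so those of $J[k,m-1]$ are at least $D$. By interlacing, so are the shifts.

Let $\theta_l'$ and $\omega_l$ be the nodes and weights of the $m$-point Gauss rule for $\nu$. For $\deg f\le2m$, the rule is exact for $(f(y)-f(z))/(y-z)$. Hence

$$\int\frac{f(y)\,d\nu}{y-z}=f(z)e_m(z)+\sum_l\omega_l\frac{f(\theta_l')}{\theta_l'-z},\tag{5.2}$$

where the coefficient of $f(z)$ is identified by taking $f=P_m^2$. Let $\Gamma\ge1$ be the factor of $\Delta(z)$ in (5.1). At every node, $\tilde P_k^2/\tilde P_k(z)^2\le\Gamma P_k^2/P_k(z)^2$. This is because $\tilde P_k$ vanishes at the first $k$ nodes and $|\tilde P_k/P_k|$ is nonincreasing on $[\xi,\infty)$. By (5.2),

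$$\int\frac{\tilde P_k(y)^2}{\tilde P_k(z)^2}\,\frac{d\nu}{y-z}\le\Gamma e_k(z).$$

Now let $\deg p\le m$ and $p(z)=1$. Apply (5.2) to $f=\tilde P_kqp$, which vanishes at all nodes, and use the Cauchy–Schwarz inequality to get

$$e_m(z)^2\le\frac{\Gamma e_k(z)}{q(z)^2}\int\frac{p(y)^2\,d\tilde\nu}{y-z}.$$

The integral is thus never zero, so $\tilde\nu$ has more than $m$ atoms. The choice $p=\tilde P_m/\tilde P_m(z)$ and (2.3) give the first inequality in (5.1). The second follows as $z\to-\infty$, since $\Delta(z)\sim z^{2s}/D$ by (3.3). □

Every finitely supported positive measure on $(0,1]$ with an atom at $1$ is the measure $\nu_0$ of a problem (1.1) with a square diagonal matrix, $x_0=0$, and $r^+=0$. Our examples are built from the following objects. For $0<\alpha<1$, let

$$C_j(y)=T_j\!\left(\frac{1+\alpha-2y}{1-\alpha}\right).$$

Let $\varsigma_j$ have mass $1/j$ at each of the $j+1$ extremal points of $C_j$ in $[\alpha,1]$, with the masses halved at the endpoints. It agrees with the arcsine distribution on $[\alpha,1]$ for polynomials of degree less than $2j$. Given $0<y_1<\dots<y_k<\alpha$, let $Y(y)=\prod_l(y-y_l)$.

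*Example 5.1.* We show that $\rho_s$ cannot be replaced by a smaller number in Theorem 4.1. Let all cycles have length $s$, let $\alpha=\lambda$, and take

$$\nu_0=\tau\sum_{l=1}^k\delta_{y_l}+Y^{-2}\varsigma_s .$$

As $\tau\to\infty$, the minimizing residual polynomials converge to the minimizers among multiples of $Y$. For the degrees $k$ and $k+s$, these are $Y/Y(0)$ and $YC_s/(Y(0)C_s(0))$. Since $C_s^2=1$ on the support of $\varsigma_s$, we have $\Delta_1(0)\to\rho_s^{-2}$. The zeros $\theta_l$ of $P_k$ tend to the $y_l$.

The $l$th Ritz value never increases and is never smaller than $y_l$. Repeated use of (5.1) with $z=0$ and $\xi=\lambda$ therefore gives, for all $i$,

$$\Delta_i(0)\le\Delta_1(0)\prod_{l=1}^k\left(\frac{\lambda/y_l-1}{\lambda/\theta_l-1}\right)^2 .$$

Hence, for every $\epsilon>0$, there is a right-hand side with $\|r_{i+1}\|\ge(1-\epsilon)\rho_s\|r_i\|>0$ for all $i\ge1$. □

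## 6. A long cycle followed by short cycles.

We now interchange the two stages. In the problems constructed below, the long cycle overlooks $\sigma_1$ and determines the next $k$ singular vectors very accurately. The short cycles then need a long time to give up one of them.

THEOREM 6.1. *Let $k,s\ge1$. There are numbers $0<\lambda_1<\lambda<1$ and $\epsilon>0$ with the following property. For every sufficiently large $j$, there are an integer $c\ge1$ and a consistent problem (1.1) with $\sigma_1^2=\lambda_1$, $\sigma_{k+1}^2=\lambda$, and $\sigma_n=1$, for which one cycle of length $j$ followed by $c$ cycles of length $s$ ends with a residual $r$ that satisfies*

$$\|r\|\ge e^{\epsilon N}\rho_j\,\rho_s^{\,c}\,\|r_0\|,\qquad N=k+j+cs .$$

*Proof.* Put

$$\xi=\tfrac12\,64^{-(k+s)},\qquad\lambda=\frac{\xi}{8k},\qquad\lambda_1=\xi\lambda .$$

Choose $\lambda/2<y_1<\dots<y_k=\lambda$, and let $\alpha\in(\lambda,1/2)$ be a number to be fixed at the end. Take

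$$\nu_0=\frac{\delta_{\lambda_1}}{j\,C_j(\lambda_1)^2}+\sum_{l=1}^k\delta_{y_l}+Y^{-2}\varsigma_{2j}.$$

Asymptotic notation refers to $j\to\infty$ with all other parameters fixed. In particular, $\|r_0\|=O(1)$.

*The long cycle.* Let $g$ have degree less than $k+j$ and norm $1$ in $L^2(\nu_0)$. Write $g=Yu+v$ with $\deg v<k$. Since $|v(y_l)|\le1$, the coefficients of $v$ are $O(1)$. Hence so is the norm of $u$ in $L^2(\varsigma_{2j})$. Expanding $u$ in $C_0,\dots,C_{j-1}$ shows that $g=O(|C_j|)$ locally uniformly in $\mathbb C\setminus[\alpha,1]$. Therefore, uniformly in $g$,

$$\int YC_j\,g\,d\nu_0=\int C_j\,\frac vY\,d\varsigma_{2j}+O(1/j)=o(1).$$

The last step uses that $v/Y$ lies in a bounded subset of a fixed finite-dimensional space of continuous functions on $[\alpha,1]$, and so can be uniformly approximated by polynomials of degree less than $j$.

Let $P$ be the orthogonal polynomial of degree $k+j$ with the same leading coefficient as $YC_j$. We have shown that $P-YC_j\to0$ in $L^2(\nu_0)$. By the above bound for $g$, it follows that $P/C_j\to Y$ locally uniformly in $\mathbb C\setminus[\alpha,1]$. Hurwitz's theorem shows that the $k$ smallest zeros of $P$ tend to $y_1,\dots,y_k$. Let $\pi$ be the monic polynomial with these zeros. By the maximum principle, $P/(\pi C_j)\to1$ uniformly on $[0,\lambda]$. Thus $q_1\sim C_j/C_j(0)$ there, and

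$$\nu_1(\{y_l\})\sim\frac{C_j(y_l)^2}{C_j(0)^2},\qquad\nu_1(\{\lambda_1\})\sim\frac1{j\,C_j(0)^2}.\tag{6.1}$$

The moments of $P^2\nu_0/\int P^2d\nu_0$ converge to those of the arcsine distribution on $[\alpha,1]$. Since $|\pi|\le1$ on $[0,1]$, the first short cycle has

$$D\ge\min_p\frac{\int p^2P^2\,d\nu_0}{\int P^2\,d\nu_0}\longrightarrow2\left(\frac{1-\alpha}4\right)^{2(k+s)}\ge4\xi ,$$

where the minimum is over monic $p$ of degree $k+s$. For large $j$, this cycle therefore has $D\ge2\xi$, and it starts with retained Ritz values of at most $2\lambda=\xi/(4k)$.

*The short cycles.* We claim that all their shifts are at least $\xi$. This holds for the first one by Lemma 5.1. If it holds up to some cycle, then the second inequality in (5.1) telescopes, and the next cycle has

$$D\ge2\xi\,\bigl(1-1/(4k)\bigr)^{2k}\ge\xi .$$

The claim follows by induction. Each short cycle thus satisfies

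$$q(y_l)\ge2^{-s},\qquad(1-\lambda)^s\le q(\lambda_1)\le1 .\tag{6.2}$$

Take $c=\lfloor s^{-1}\log_2C_j(\lambda)\rfloor$, and let $\nu$ be the measure after the last cycle. Since $C_j(y_l)\ge C_j(\lambda)$, relations (6.1) and (6.2) give $\nu(\{y_l\})/\nu(\{\lambda_1\})\ge(1-o(1))j$ for every $l$. For large $j$, this implies that

$$\int(y-\lambda/2)f(y)^2\,d\nu\ge0\qquad(\deg f<k),$$

because the only negative term comes from $\lambda_1$, and $f(\lambda_1)^2$ is bounded by a fixed multiple of $\sum_lf(y_l)^2$. All retained Ritz values are therefore still at least $\lambda/2$. Keeping only the contribution of $\lambda_1$ to $\|r\|^2=e_k(\nu;0)$, we find

$$\|r\|^2\ge\lambda_1^{-1}(1-2\xi)^{2k}\,\nu(\{\lambda_1\})\ge\text{const}\cdot\frac{(1-\lambda)^{2sc}}{j\,C_j(0)^2}.$$

*Comparison with the product bound.* Let $\phi(y)=\operatorname{arccosh}\frac{1+y}{1-y}$. Then

$$C_j(0)\le e^{j\phi(\alpha)},\qquad\rho_j\le2e^{-j\phi(\lambda)},\qquad\rho_s\le\left(\frac{1-\lambda}{1+\lambda}\right)^s .$$

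Consequently,

$$\log\frac{\|r\|}{\rho_j\rho_s^{\,c}\|r_0\|}\ge j\left[\log_2(1+\lambda)\operatorname{arccosh}\Bigl(1+2\,\frac{\alpha-\lambda}{1-\alpha}\Bigr)-\bigl(\phi(\alpha)-\phi(\lambda)\bigr)\right]-O(\log j).$$

As $\alpha\downarrow\lambda$, the first term in the brackets is of exact order $\sqrt{\alpha-\lambda}$, whereas the second is $O(\alpha-\lambda)$. Fix $\alpha$ so that the bracket is positive. Since $N=O(j)$, the theorem follows. □

Theorem 4.1 applies to the same problems when the $c$ short cycles are carried out first. The two orders use the same number of matrix-vector products, and the order of [4] ends with a residual that is smaller by a factor exponential in $N$. The exponent $\epsilon$ supplied by the proof is very small.

## 7. Conclusion.

In exact arithmetic, the augmented LSQR method satisfies the bound for exact singular vectors up to a single factor, which is independent of the right-hand side and polynomial in the number of steps. This holds for every length of the restarted cycles and every switching time, and the rate $\rho_s$ cannot be improved. The guarantee extends to all nondecreasing sequences of cycle lengths, and it can fail by an exponential factor when the long cycle is carried out first. We have not determined the smallest possible factor in (4.1), nor the effect of rounding errors.
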